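# A Sharp Localization Threshold for the Convergence of Constrained Particle Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—A constrained particle filter discards part of its probability mass at every step. We determine how much it can afford to discard. The state has additive Gaussian noise, a ρ-Lipschitz drift with 1/2 ≤ ρ < 1, and a suitably concentrated initial law. Its memory is τ = 1/(1−ρ). The constraint sets and the bounded likelihoods are arbitrary. We measure the error against the constrained posterior, on the observable event that no step so far has lost more than a fraction η of the particle weight. If η < 1/τ, the root mean square error with N particles is at most C(1/τ−η)⁻³/√N, at all times and in all dimensions, with C an absolute constant. This threshold is sharp. If η ≥ (1+ε)/τ with ε > 0 fixed, and τ is large, the worst-case constant in front of 1/√N is exp Θ(τ² log(1/(1−η))). The threshold comes from the Gaussian Friedland–Hayman inequality of free boundary theory.**

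***Index Terms*—Constrained Particle Filter; Uniform Convergence; Phase Transition; Friedland–Hayman Inequality.**

## I. Introduction

Roads confine vehicles, concentrations stay nonnegative, and machines have operating limits. A particle filter can use such knowledge by rejecting the particles that violate it [2]. It can also sample from a density truncated to the admissible region [1], [3], which is called pointwise density truncation (PoDeT). In both cases some probability mass is discarded at each step.

Amor, Bouaynaya, Shterenberg and Chebbi [1] proposed that the discarded mass governs the performance of the filter. They call a density *well-localized* when its truncation keeps a mass of at least $1-\eta$ with $\eta$ small. For likelihoods bounded away from zero, they bound the large-sample distance to the unconstrained posterior by $\eta C_t$, where $C_t$ depends on time. They note the lack of convergence results and call for a study of performance limits. When the constraint is real information about the state, the quantity to approximate is the constrained posterior, and convergence to it at a fixed time is routine. Two questions remain. Does localization alone stop the errors from accumulating? How small must $\eta$ be?

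Existing time-uniform results do not answer these questions. The classical ones require strong mixing [4], [5]. Weaker conditions give time-averaged consistency [6] or bounded asymptotic variances [7], [8]. Finite-sample bounds on noncompact spaces were obtained under Lyapunov conditions in [9], and at the rate $N^{-1/2}$ in [10] for time-homogeneous, strictly positive, continuous potentials. The perturbation theory of [11] allows unstable dynamics when the potentials confine the state. The results of [7]–[11] rest on local minorization, with constants that depend on the geometry of the model. Truncated filters are compared with untruncated ones in [12], [13], for suitably designed sets or under a stability assumption. Closest in technique are [14], [15], which use spectral gaps and hyperboundedness. There each transition must leave the current target invariant, which fails in filtering.

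We answer both questions for Gaussian noise and a $\rho$-Lipschitz drift, with the initial laws of Section II. Let $\tau=1/(1-\rho)$. Here $\eta$ bounds the weight lost per step to the constraint and the likelihood together. Let $V$ be the smallest constant such that the root mean square error, restricted to runs that respect this bound, never exceeds $V/\sqrt N$. The same $V$ must serve for all times, dimensions, constraints and data. We prove

$$
V\le C\Big(\frac{\tau}{1-\eta\tau}\Big)^{3}\quad\text{if }\eta\tau<1,
\qquad\quad
\log V\asymp \tau^2\log\frac1{1-\eta}\quad\text{if }\eta\tau\ge1+\varepsilon .
$$

The second statement holds for fixed $\varepsilon>0$ and large $\tau$. In this class of models, "well-localized" therefore means $\eta\tau<1$.

The main idea is to follow the product of the $L^2$ norms of the positive and negative parts of an error. A truncation cannot increase this product, whatever the shape of the set. A prediction step multiplies it by at most $\rho^2$. For the drift $x\mapsto\rho x$, the latter fact is a form of Caffarelli's parabolic version of the Alt–Caffarelli–Friedman monotonicity formula [17]. We know of no earlier use of it in filtering.

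## II. Constrained Particle Filtering

### A. State-Space Model

Fix $\rho\in[1/2,1)$ and $B\ge0$. Put $\tau=1/(1-\rho)\ge2$ and $\sigma^2=1/(1-\rho^2)\le\tau$. Note that $1\le\tau\log(1/\rho)\le2$. The state evolves in $\mathbb R^d$ according to

$$
x_t=f_t(x_{t-1})+b_t(x_{t-1})+u_t . \tag{1}
$$

The $u_t$ are independent standard Gaussian vectors, $f_t$ is $\rho$-Lipschitz, and $b_t$ is measurable with $|b_t|\le B$. The threshold concerns $B=0$. Theorem 2 allows any $B$.

The law $\pi_0$ of $x_0$ is assumed to be the image of a standard Gaussian measure under a $\sigma$-Lipschitz map. Point masses qualify, as do Gaussian laws with covariance at most $\sigma^2$ times the identity.

Let $K_t$ be the transition kernel of (1), and let $K_t^0$ be the kernel with $b_t$ removed. Write $K_{s,t}=K_{s+1}\cdots K_t$, with the same convention for other kernels, and set $\pi_t=\pi_0K^0_{0,t}$. Since $\rho^2\sigma^2+1=\sigma^2$, every $\pi_t$ is a $\sigma$-Lipschitz image of a standard Gaussian measure.

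For a function of the state at time $t$, $\|\psi\|_q$ is its norm in $L^q(\pi_t)$. For a signed measure at time $t$, $\|\mu\|_2$ is that norm, with $q=2$, of $d\mu/d\pi_t$. For a random variable, $\|Y\|_{L^k}=(\mathbb E|Y|^k)^{1/k}$.

### B. The Constrained Posterior

The observations are fixed and arbitrary. Let $g_t$ be the likelihood at time $t$, assumed bounded and scaled so that $0\le g_t\le1$. The constraint is $x_t\in I_t$, where $I_t$ is any Borel set. It may depend on the data but not on the particles. Put $G_t=g_t1_{I_t}$, and assume that $G_t$ does not vanish Lebesgue-almost everywhere. The constrained posterior is given by $\nu_0=\pi_0$ and

$$
Q_t\psi=K_t(G_t\psi),\qquad p_t=\nu_{t-1}(Q_t1),\qquad \nu_t=\nu_{t-1}Q_t/p_t . \tag{2}
$$

We call $p_t\in(0,1]$ the *exact acceptance rate*.

### C. The Particle Approximation

Start from $\nu_0^N=\pi_0$. At time $t$, given the past, draw $N$ independent and identically distributed pairs $(x_t^i,w_t^i)$ with $0\le w_t^i\le1$ and

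$$
\mathbb E[w_t^i\psi(x_t^i)\mid\text{past}]=\nu_{t-1}^N(Q_t\psi)\qquad\text{for all }\psi\ge0. \tag{3}
$$

Set

$$
p_t^N=\frac1N\sum_iw_t^i,\qquad \nu_t^N=\frac1{Np_t^N}\sum_iw_t^i\,\delta_{x_t^i}.
$$

If $p_t^N=0$, let $\nu^N_t$ be any probability measure. Both standard methods satisfy (3). With $\zeta_t=\nu_{t-1}^NK_t$, they are:

- *Acceptance/rejection:* $x_t^i\sim\zeta_t$ and $w_t^i=G_t(x_t^i)$.
- *PoDeT:* $x_t^i\sim\zeta_t(\cdot\mid I_t)$ and $w_t^i=\zeta_t(I_t)\,g_t(x_t^i)$.

Fix a level $p=1-\eta\in(0,1]$. An *alarm* occurs at time $t$ if $p_t^N<p$. A similar test on the mean weight is used in [19]. Let $E_t$ be the event that no alarm occurs at times $1,\dots,t$. For PoDeT with $g_t\equiv1$, this event says that every truncation so far kept a mass of at least $1-\eta$, as in [1].

For $k\ge2$, let $V_k(p)$ be the smallest constant such that

$$
\big\|1_{E_t}\,(\nu_t^N-\nu_t)(\varphi)\big\|_{L^k}\le \frac{V_k(p)}{\sqrt N} \tag{4}
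$$

for all $t$, $N$, $d$, all measurable $\varphi$ with $|\varphi|\le1$, and all models and filters as above with the given $\rho$ and $B$. Let $V_k^\circ(p)$ be the same constant over the models with $p_t\ge p$ for all $t$. Throughout,

$$
D=1+\tau\big(\log(1/p)+B^2\big),\qquad F=e^{5D}.
$$

## III. Convergence Properties

In this section $C$ and $c$ denote positive absolute constants, and $C_k$ depends only on $k$.

### A. Inequalities for the Transition Kernel

We use three known inequalities for the standard Gaussian measure $\gamma$ in any finite dimension. The first is the logarithmic Sobolev inequality $\mathrm{Ent}_\gamma(v^2)\le2\gamma(|\nabla v|^2)$ [20]. The second is the isoperimetric inequality: the $r$-neighborhood of a set $S$ has measure at least $\Phi(\Phi^{-1}(\gamma(S))+r)$, where $\Phi$ is the normal distribution function [21].

The third is the Gaussian form of the Friedland–Hayman inequality [16], due to Beckner, Kenig and Pipher; see [17, Ch. 12] and [18, Sec. 3.2]. If $v,w\in H^1(\gamma)$ are nonzero and locally Lipschitz, and $vw=0$, then

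$$
\frac{\gamma(|\nabla v|^2)}{\gamma(v^2)}+\frac{\gamma(|\nabla w|^2)}{\gamma(w^2)}\ge2 . \tag{5}
$$

**Lemma 1.** *(a) If $r>1$ and $r-1=\rho^2(q-1)$, then $\|K_t^0\psi\|_q\le\|\psi\|_r$.*

*(b) For every signed measure $\mu$ at time $t-1$ with $\|\mu\|_2<\infty$,*

$$
\|(\mu K_t^0)^+\|_2\,\|(\mu K_t^0)^-\|_2\le\rho^2\,\|\mu^+\|_2\,\|\mu^-\|_2 . \tag{6}
$$

*Proof.* We interpolate along the heat flow, as in [22]. Let $X\sim\pi_{t-1}$, let $W$ be an independent Brownian motion, and let $\varpi_s$ be the density of $Z_s=f_t(X)+W_s$ for $0<s\le1$. Put $\ell=\rho^2\sigma^2$, so that $\ell/(\ell+1)=\rho^2$. The law of $Z_s$ is a $\sqrt{\ell+s}$-Lipschitz image of a standard Gaussian measure. By composition, it satisfies (5) with right side $2/(\ell+s)$, and the logarithmic Sobolev inequality with constant $2(\ell+s)$.

For bounded $u$, set $u_s(z)=\mathbb E[u(X)\mid Z_s=z]$. This function is smooth and bounded, and $u_1$ is the density of $(u\pi_{t-1})K_t^0$ with respect to $\pi_t$. Both $\varpi_s$ and $u_s\varpi_s$ solve the heat equation. Hence, for convex $\Theta\in C^2$,

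$$
(\partial_s-\tfrac12\Delta)\big(\Theta(u_s)\varpi_s\big)=-\tfrac12\Theta''(u_s)|\nabla u_s|^2\varpi_s .
$$

Integrate against smooth cutoffs $\chi(z/R)$ increasing to $1$. The Laplacian term is $O(R^{-2})$, because $\Theta(u_s)$ is bounded. So $\int\Theta(u_s)\varpi_s$ is locally absolutely continuous in $s$, and

$$
\frac{d}{ds}\int\Theta(u_s)\varpi_s=-\frac12\int\Theta''(u_s)|\nabla u_s|^2\varpi_s . \tag{7}
$$

(b) By monotone approximation of $\Theta''$, (7) applies to $\Theta(v)=(v^\pm)^2$. Thus $a_\pm(s)=\int(u_s^\pm)^2\varpi_s$ satisfies $a_\pm'=-\int|\nabla u_s^\pm|^2\varpi_s$. We may assume $a_\pm(1)>0$, and then $a_\pm>0$ on $(0,1]$. Inequality (5) gives

$$
(\log a_+a_-)'\le-\frac2{\ell+s}.
$$

Jensen's inequality gives $a_\pm(s)\le\|u^\pm\|_2^2$. Integrating over $[s,1]$ and letting $s\to0$ yields $a_+(1)a_-(1)\le\rho^4\|u^+\|_2^2\|u^-\|_2^2$. This is (6) for bounded densities. The general case follows by continuity in $L^2$.

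(a) This is Gross's argument [20]. Take $u$ positive and bounded away from $0$ and $\infty$, and let $q(s)-1=(r-1)(\ell+s)/\ell$. With all integrals taken against $\varpi_s$, the same computation gives

$$
\Big(\int u_s^{q}\Big)\frac d{ds}\log\Big(\int u_s^{q}\Big)^{1/q}
=\frac{q'}{q^2}\mathrm{Ent}(u_s^q)-\frac{q-1}2\int u_s^{q-2}|\nabla u_s|^2 .
$$

Since $q'(s)(\ell+s)=q(s)-1$, the logarithmic Sobolev inequality makes the right side nonpositive. So the adjoint of $K_t^0$ is a contraction from $L^r$ to $L^{q(1)}$. The relation between the exponents is invariant under duality, which proves (a). ∎

For $q\ge4$, let $j_q$ be the least integer with $\rho^{-2j_q}\ge2q$. Then

$$
\rho^{-j_q}\le\sqrt{8q},\qquad j_q\le\tau\log(2q). \tag{8}
$$

Call a sequence of nonnegative measures $(m_t)$ *admissible* if $m_0=\pi_0$, each $m_t$ has mass at most $1$, and $m_t\le p^{-1}m_{t-1}K_t$. For example, $(\nu_t)$ is admissible when $p_t\ge p$ for all $t$.

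**Lemma 2.** *(a) For $q\ge4$ and $j=j_q$, we have $\|K_{s,s+j}\psi\|_q\le e^{jB^2}\|\psi\|_2$.*

*(b) An admissible sequence satisfies $m_t(|\psi|)\le F\|\psi\|_2$ for all $t$.*

*(c) If $0<\delta\le1/2$ and $\pi_t(S)\ge\delta$, then $K_t(x,S)\ge e^{-2B^2}\delta^{34\tau}$ for all $x$ outside a set of $\pi_{t-1}$-measure at most $\delta$.*

*Proof.* (a) Consider the likelihood ratio of $i$ steps of (1) with respect to $i$ steps without the terms $b_t$. Its third moment is at most $e^{3iB^2}$. Hölder's inequality gives

$$
|K_{s,s+i}\psi|\le e^{iB^2}\big(K^0_{s,s+i}|\psi|^{3/2}\big)^{2/3}. \tag{9}
$$

By Lemma 1(a), $K^0_{s,s+j}$ is a contraction from $L^{4/3}$ to $L^{2q/3}$. This proves (a).

(b) Take $j=j_4$. By (8), $p^{-j}e^{jB^2}\le\sqrt F$. For $t<j$, the claim follows from $m_t\le p^{-t}\pi_0K_{0,t}$ and (9). For $t\ge j$, the Cauchy–Schwarz inequality, induction and (a) give

$$
m_t(|\psi|)\le p^{-j}\,m_{t-j}\big((K_{t-j,t}|\psi|)^2\big)^{1/2}\le p^{-j}\sqrt F\,\big\|K_{t-j,t}|\psi|\big\|_4\le F\|\psi\|_2 .
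$$

(c) The set $S'=\{x':K_t^0(x',S)\ge\delta/2\}$ has $\pi_{t-1}$-measure at least $\delta/2\ge\delta^2$. By isoperimetry, all points $x$ outside a set of measure $\delta$ lie within $4\sigma\sqrt{\log(1/\delta)}$ of some $x'\in S'$. The means of $K_t(x,\cdot)$ and $K_t^0(x',\cdot)$ then differ by a vector $m$ with $|m|^2\le32\tau\log(1/\delta)+2B^2$. By the Cauchy–Schwarz inequality,

$$
\delta^4\le K_t^0(x',S)^2\le e^{|m|^2}K_t(x,S).
$$

The claim follows because $4\le2\tau$. ∎

### B. Error Bounds for the Sampling Step

Define the local error

$$
\Delta_t(\psi)=1_{E_{t-1}}\big[p_t^N\nu_t^N(\psi)-\nu_{t-1}^N(Q_t\psi)\big],
$$

and put $Z^N_{s,t}=p_{s+1}^N\cdots p_t^N$. A telescoping sum gives, on $E_{t-1}$ and for $s<t$,

$$
Z_{s,t}^N\,\nu_t^N(\psi)=\nu_s^N(Q_{s,t}\psi)+\sum_{r=s+1}^tZ^N_{s,r-1}\,\Delta_r(Q_{r,t}\psi). \tag{10}
$$

**Lemma 3.** *Let $k\ge2$ and $\varepsilon_N=2F\sqrt{k/N}$.*

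*(a) For $1\le r\le t$, we have $\|\Delta_r(Q_{r,t}\psi)\|_{L^k}\le\varepsilon_N\|\psi\|_{2k}$. Moreover, $\|\Delta_r(1)\|_{L^k}\le2\sqrt{k/N}$.*

*(b) For $0<p'<p$, we have $V_k(p)\le2\big(V_k^\circ(p')+2\sqrt k\big)/(p-p')$.*

*Proof.* (a) Put $m_t=\mathbb E[1_{E_t}\nu_t^N]$. Since $1_{E_t}\nu_t^N\le p^{-1}1_{E_{t-1}}p_t^N\nu_t^N$, equation (3) shows that $(m_t)$ is admissible.

For independent copies $Y_i$ of $Y$, symmetrization and Khintchine's inequality give

$$
\Big\|\frac1N\sum_iY_i-\mathbb EY\Big\|_{L^k}\le2\sqrt{k/N}\,\|Y\|_{L^k}.
$$

Apply this given the past. Using $w^k\le w$ and $|Q_{r,t}\psi|^k\le K_{r,t}|\psi|^k$, we get

$$
\|\Delta_r(Q_{r,t}\psi)\|_{L^k}\le2\sqrt{k/N}\;\big(m_{r-1}K_{r-1,t}(|\psi|^k)\big)^{1/k}.
$$

The case $t=r$, $\psi=1$ is the second claim. The sequence $m_0,\dots,m_{r-1}$, continued by $m_{r-1}K_{r-1,t}$ for $t\ge r$, is admissible. So Lemma 2(b) gives the first claim.

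(b) Let $t_*$ be the first time at which $p_{t_*}<p'$. It is deterministic, and possibly infinite. For $t<t_*$, inequality (4) holds with the constant $V_k^\circ(p')$. Indeed, we may replace $G_s$ by $1$ for $s\ge t_*$, and lowering the alarm level only enlarges $E_t$.

For $t\ge t_*$, the error on $E_t$ is at most

$$
2\cdot1_{E_{t_*}}\le\frac{2}{p-p'}\,1_{E_{t_*-1}}|p^N_{t_*}-p_{t_*}|.
$$

It remains to use (a) and the following identity, valid on $E_{t-1}$, at $t=t_*$:

$$
p_t^N-p_t=\Delta_t(1)+(\nu_{t-1}^N-\nu_{t-1})(Q_t1). \tag{11}
$$

∎

### C. The Well-Localized Case

For a function $\varphi$ at time $t$, write $\bar\varphi=\varphi-\nu_t(\varphi)$.

**Lemma 4.** *Let $B=0$, and suppose that $p_t\ge p>\rho$ for all $t$. If $|\varphi|\le1$ and $s\le t$, then*

$$
\|Q_{s,t}\bar\varphi\|_2\le\frac{6F}{p-\rho}\,\rho^{t-s}.
$$

*Proof.* Let $\mu$ be a probability measure at time $s$ with $\|\mu\|_2<\infty$. Put

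$$
M=\sqrt{F\|\mu\|_2}\ge1,\qquad Z_n=p_{s+1}\cdots p_{s+n}\ge p^n,\qquad R_n=\mu(Q_{s,s+n}1)/Z_n .
$$

Fix $n$ and let $\lambda=\mu-R_n\nu_s$. Then $\lambda^+\le\mu$ and $\lambda^-\le R_n\nu_s$. Lemma 2(b) gives $\|\nu_s\|_2\le F$, so $\|\lambda^+\|_2\|\lambda^-\|_2\le M^2R_n$.

Multiplication by a function with values in $[0,1]$ increases neither part of a signed measure. By (6), the measure $\lambda_n=\lambda Q_{s,s+n}$ therefore satisfies

$$
\|\lambda_n^+\|_2\|\lambda_n^-\|_2\le\rho^{2n}M^2R_n .
$$

The choice of $R_n$ gives $\lambda_n(1)=0$. The two parts of $\lambda_n$ thus have the same mass, which is at most $\rho^nM\sqrt{R_n}$. Consequently, for $|\varphi|\le1$ at time $s+n$,

$$
|\mu(Q_{s,s+n}\bar\varphi)|=|\lambda_n(\varphi)|\le2\rho^nM\sqrt{R_n}. \tag{12}
$$

We now use (12) to bound $R_n$ itself. For $\varphi=Q_{s+n+1}1$, the left side of (12) equals $Z_{n+1}|R_{n+1}-R_n|$. Hence

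$$
\sqrt{R_{n+1}}\le\sqrt{R_n}+M\rho^np^{-n-1}.
$$

Since $R_0=1$, summation gives $\sqrt{R_n}\le1+M/(p-\rho)\le2M/(p-\rho)$.

Insert this in (12). With $\psi=Q_{s,t}\bar\varphi$, we obtain

$$
|\mu(\psi)|\le\frac{4F}{p-\rho}\,\rho^{t-s}\|\mu\|_2 .
$$

By homogeneity this holds for all nonnegative $\mu$. Taking $\mu=\psi^\pm\pi_s$ gives $\|\psi^\pm\|_2\le4F\rho^{t-s}/(p-\rho)$, and $4\sqrt2\le6$. ∎

**Theorem 1.** *Let $B=0$ and $p>\rho$, that is, $\eta\tau<1$. Then, for every $k\ge2$,*

$$
V_k(p)\le\frac{Ck}{(p-\rho)^3}.
$$

*Proof.* Here $D\le3$, so $F$ is bounded by an absolute constant. Suppose first that $p_t\ge p$ for all $t$, and let $j=j_{2k}$.

If $t-r\ge j$, Lemma 2(a) gives $\|Q_{r,t}\bar\varphi\|_{2k}\le\|Q_{r+j,t}\bar\varphi\|_2$. If $t-r<j$, we use $|Q_{r,t}\bar\varphi|\le2$. In both cases, Lemma 4 and (8) give

$$
\|Q_{r,t}\bar\varphi\|_{2k}\le\frac{24F\sqrt k}{p-\rho}\,\rho^{t-r}.
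$$

Apply (10) with $s=0$ and $\psi=\bar\varphi$. The first term on the right vanishes. On $E_t$ we get

$$
|\nu_t^N(\bar\varphi)|\le\sum_{r=1}^tp^{-(t-r+1)}\,|\Delta_r(Q_{r,t}\bar\varphi)| .
$$

Apply Lemma 3(a) at time $r$ to the function $Q_{r,t}\bar\varphi$, and sum the geometric series. This gives $V_k^\circ(p)\le48F^2k/(p-\rho)^2$. Use this bound at the level $p'=(p+\rho)/2$ in Lemma 3(b). ∎

Theorem 1 asks nothing of the constraints, and nothing of the exact acceptance rates. The sets may be disconnected, unbounded, and different at every step. For any $\delta>0$, the probability that the filter is wrong by more than $\delta$ at time $t$ without having raised an alarm is at most $C(p-\rho)^{-6}/(N\delta^2)$.

### D. Arbitrary Localization

For $p\le\rho$ the geometric series above diverge, and we need another argument. It combines hyperboundedness with positivity, a pairing known to produce spectral gaps for a single positive semigroup [23]. Put

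$$
\bar Q_{s,t}=\frac{Q_{s,t}}{p_{s+1}\cdots p_t},\qquad h_{s,t}=\bar Q_{s,t}1 .
$$

Thus $\nu_s\bar Q_{s,t}=\nu_t$ and $\nu_s(h_{s,t})=1$. Fix $k\ge2$ and set

$$
q=2k,\qquad j=j_q,\qquad A=p^{-j}e^{jB^2}\le e^{C_kD}.
$$

**Lemma 5.** *Suppose that $p_t\ge p$ for all $t$. There is an integer $\Lambda\le e^{C_k\tau D}$ with the following properties.*

*(a) For $s\le t$ and $|\varphi|\le1$, we have $\|h_{s,t}\|_q\le\Lambda$ and $\|\bar Q_{s,t}\bar\varphi\|_q\le\Lambda e^{-(t-s)/\Lambda}$.*

*(b) If $\Lambda\le r\le t$, there is $s\in[r-\Lambda,r)$ such that $\pi_s(h_{s,t}<\xi^{34\tau}/\Lambda)\le\xi$ for all $\xi\in(0,1]$.*

*Proof.* Set $\delta=1/(8A^2F)$ and $a=e^{-2B^2}\delta^{1+136\tau}$. Then $1/a\le e^{C_k\tau D}$. For a function $\psi$ at a time $t\ge j$, write $\psi'=\bar Q_{t-j,t}\psi$. Call $\psi\ge0$ *spread* if

$$
\pi_t\big(G_t\psi>\delta\|\psi\|_q\big)\ge\delta^4 .
$$

*Step 1: nonnegative functions.* By Lemma 2(a), $\|\psi'\|_q\le A\|G_t\psi\|_2\le A\|\psi\|_q$. If $\psi$ is not spread, Hölder's inequality gives $\|G_t\psi\|_2\le2\delta\|\psi\|_q$, and so

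$$
\|\psi'\|_q\le\|\psi\|_q/(4A). \tag{13}
$$

If $\psi$ is spread, Lemma 2(c) gives, for every $\xi\in(0,1]$,

$$
\bar Q_{t-1,t}\psi\ge a\,\xi^{34\tau}\|\psi\|_q\quad\text{outside a set of }\pi_{t-1}\text{-measure at most }\xi\delta^4 . \tag{14}
$$

For $\xi=1$, the exceptional set has $\nu_{t-1}$-measure at most $F\delta^2\le1/4$. So a spread function satisfies $\nu_t(\psi)\ge a\|\psi\|_q/2$. Applying the two cases to $|\psi|$ shows that every $\psi\in L^q$ satisfies

$$
\|\psi'\|_q\le\tfrac14\|\psi\|_q+\frac{2A}a\,\nu_t(|\psi|). \tag{15}
$$

*Step 2: centered functions.* Suppose $\nu_t(\psi)=0$. Put

$$
u=\nu_t(|\psi|),\qquad \Pi=\big(\|\psi^+\|_q\|\psi^-\|_q\big)^{1/2},
$$

and let $u'$, $\Pi'$ be the same quantities for $\psi'$. We have $u'\le u$ and $(\psi')^\pm\le(\psi^\pm)'$. Also $u/2=\nu_t(\psi^\pm)\le F\|\psi^\pm\|_q$, so that $u\le2F\Pi$.

If one of $\psi^\pm$ is not spread, (13) gives $\Pi'\le\Pi/2$.

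If both are spread, then $\|\psi^\pm\|_q\le u/a$, and so $\Pi'\le Au/a$. By (14), both functions $\bar Q_{t-1,t}\psi^\pm$ are at least $au/(2F)$ on a common set of $\nu_{t-1}$-measure at least $1/2$. The cancellation on that set gives

$$
u'\le\nu_{t-1}(|\bar Q_{t-1,t}\psi|)\le\Big(1-\frac a{2F}\Big)u .
$$

Let $\beta=a^2/(4AF)$ and $\vartheta=1-\beta/(6F)$. In the first case, $u+\beta\Pi\le3F\Pi$ decreases by at least $\beta\Pi/2$. In the second, $u'+\beta\Pi'\le(1-a/(4F))u$. In both cases,

$$
u'+\beta\Pi'\le\vartheta\,(u+\beta\Pi). \tag{16}
$$

*Step 3: proof of (a).* Write $t-s=nj+i$ with $0\le i<j$. The function $\bar Q_{t-i,t}\bar\varphi$ is centered and bounded by $2A$. By (16), $u\le4A\vartheta^m$ after $m$ further blocks of length $j$. Since $\vartheta\ge1/2$, induction with (15) gives $\|\bar Q_{s,t}\bar\varphi\|_q\le(32A^2/a)\vartheta^n$. Similarly, $h_{t-i,t}\le A$ and (15) give $\|h_{s,t}\|_q\le3A/a$. Thus (a) holds with some $\Lambda_0\le e^{C_k\tau D}$, and with every larger constant.

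*Step 4: proof of (b).* Let $m$ be the least integer with $4^m>F\Lambda_0$, and take $\Lambda=\lceil\max(\Lambda_0,mj,F/a)\rceil$. Every $h_{s,t}$ satisfies $\|h_{s,t}\|_q\ge1/F$, because $\nu_s(h_{s,t})=1$. If none of the functions $h_{r-ij,t}$ with $0\le i<m$ were spread, (13) would give $\|h_{r-mj,t}\|_q<1/F$. So one of them, say $h_{s+1,t}$, is spread. Apply (14) to it. ∎

**Theorem 2.** *For all $p\in(0,1]$, $B\ge0$ and $k\ge2$,*

$$
V_k(p)\le\exp\Big(C_k\big[\tau+\tau^2\log(1/p)+\tau^2B^2\big]\Big).
$$

*Proof.* The bracket equals $\tau D$. At the level $p'=\rho p$, the number $D$ increases by at most $2$, and $p-p'=p/\tau$. By Lemma 3(b), it is therefore enough to prove $V^\circ_k(p)\le e^{C_k\tau D}$ for every $p$. So assume $p_t\ge p$ for all $t$.

As in [14], [15], we derive a recursion for the worst error over a ball of test functions:

$$
e_t=\sup_{\|\psi\|_q\le1}\big\|1_{E_t}(\nu_t^N-\nu_t)(\psi)\big\|_{L^k}.
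$$

Let $e_t^\infty\le e_t$ be the supremum over $|\psi|\le1$. Let $e_t^*=\max_{s<t}e_s$, and note that $e_0=0$.

*Step 1: reduction to bounded functions.* Let $M=8AF$ and $\|\psi\|_q\le1$. The tail $\chi=\psi1_{\{|\psi|>M\}}$ satisfies $\|\chi\|_2\le1/M$. Hence $\|\bar\chi\|_2\le1/(4A)$ and $\|\bar\chi\|_q\le2$.

Apply (10) to $\bar\chi$ with $s=\max(t-j,0)$, and divide by $Z^N_{s,t}$, which is at least $p^j$ on $E_t$. The first term on the right of (10) equals $(\nu_s^N-\nu_s)(Q_{s,t}\bar\chi)$. It vanishes if $s=0$. Otherwise it contributes at most $e_s/4$, by Lemma 2(a). Lemma 3(a) bounds the other terms. Since $|\psi-\chi|\le M$, we obtain

$$
e_t\le Me_t^\infty+\tfrac14e_t^*+2jA\varepsilon_N. \tag{17}
$$

*Step 2: choice of a window.* Define

$$
\xi=(100MF)^{-q},\quad \omega=\frac{\xi^{34\tau}}\Lambda,\quad n_0=\Big\lceil\Lambda\log\frac{100M\Lambda}\omega\Big\rceil,\quad n=n_0+\Lambda,\quad \Gamma=100M\Lambda(n+1).
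$$

The numbers $1/\omega$, $n$ and $\Gamma$ are at most $e^{C_k\tau D}$. If $t<n$, take $s=0$. If $t\ge n$, take the time $s$ given by Lemma 5(b) with $r=t-n_0$. In both cases $t-s\le n$.

Fix $|\varphi|\le1$. Put $S=\{h_{s,t}<\omega\}$ and $H=\sum_{r=s}^th_{s,r}$. Then $\nu_s(H)\le\Gamma/2$. When $s>0$, Lemmas 5 and 2(b) also give

$$
\nu_s(S)\le\frac14,\qquad \max\Big(\|1_S\|_q,\ \frac{\|H\|_q}\Gamma,\ \frac{\|\bar Q_{s,t}\bar\varphi\|_q}\omega\Big)\le\frac1{100M}. \tag{18}
$$

*Step 3: the error over the window.* Let $W_r=Z^N_{s,r}/(p_{s+1}\cdots p_r)$ and $W^*=\max_{s\le r\le t}W_r$. For $r>s$, on $E_{r-1}$, identity (10) reads

$$
W_r\nu_r^N(\psi)=\nu_s^N(\bar Q_{s,r}\psi)+\sum_{i=s+1}^r\frac{W_{i-1}}{p_i}\,\Delta_i(\bar Q_{i,r}\psi). \tag{19}
$$

Set

$$
R=\frac1p\sum_{i=s+1}^t\Big(|\Delta_i(\bar Q_{i,t}\bar\varphi)|+\sum_{r=i}^t|\Delta_i(h_{i,r})|\Big).
$$

By Lemmas 3(a) and 5(a), $\|R\|_{L^k}\le n(n+1)\Lambda\varepsilon_N/p$.

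Work on $E_t$. Taking $\psi=1$ in (19) gives $|W_r-\nu_s^N(h_{s,r})|\le W^*R$. Suppose that

$$
\nu_s^N(h_{s,t})\ge\omega/2,\qquad \nu_s^N(H)\le\Gamma,\qquad R\le\omega/(8\Gamma). \tag{20}
$$

Then $W^*\le2\Gamma$ and $W_t\ge\omega/4$. Writing $\lambda=\nu_s^N-\nu_s$, we get from (19)

$$
|\nu_t^N(\bar\varphi)|\le\frac4\omega\big(|\lambda(\bar Q_{s,t}\bar\varphi)|+2\Gamma R\big).
$$

If $s=0$, then $\lambda=0$ and the first two conditions in (20) hold. If $s>0$, failure of the first forces $\lambda(S)\ge1/4$, and failure of the second forces $\lambda(H)\ge\Gamma/2$. We always have $|\nu_t^N(\bar\varphi)|\le2$. Therefore, on all of $E_t$,

$$
|\nu_t^N(\bar\varphi)|\le8|\lambda(S)|+\frac4\Gamma|\lambda(H)|+\frac4\omega|\lambda(\bar Q_{s,t}\bar\varphi)|+\frac{24\Gamma}\omega R .
$$

By (18), this gives $e_t^\infty\le e_t^*/(4M)+e^{C_k\tau D}N^{-1/2}$. Substituting in (17), we find

$$
e_t\le\tfrac12e_t^*+e^{C_k\tau D}N^{-1/2}.
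$$

Induction on $t$ completes the proof. ∎

With Gaussian process noise, Theorem 2 covers the nonlinear benchmark dynamics simulated in [1]. That drift is $x/2$, plus a time-dependent shift, plus the bounded term $25x/(1+x^2)$.

The two theorems are useful only if alarms are rare. The next result shows that they are rare when the exact acceptance rates stay above the alarm level. It also gives a bound that holds on all runs.

**Corollary 1.** *Suppose that $p_t\ge p_0>0$ for all $t$.*

*(a) For $p<p_0$, $k\ge2$ and $T\ge1$,*

$$
\mathbb P(E_T^c)\le T\Big(\frac{V_k(p)+2\sqrt k}{(p_0-p)\sqrt N}\Big)^k .
$$

*If also $B=0$ and $p>\rho$, then $\mathbb P(E_T^c)\le e^2\,T\exp\big(-c(p_0-p)(p-\rho)^3\sqrt N\big)$.*

*(b) At each time $s\in\{0,N,2N,\dots\}$, start an acceptance/rejection filter with $N$ particles from $\pi_s$, and run it on $[s,s+2N)$. Let $\tilde\nu_t^N$ be the output of the oldest filter running at time $t$. Then, for $|\varphi|\le1$,*

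$$
\sup_t\big\|(\tilde\nu_t^N-\nu_t)(\varphi)\big\|_{L^2}\le C(\rho,B,p_0)\,N^{-1/2}.
$$

*Proof.* (a) A first alarm at time $t$ requires $|p_t^N-p_t|>p_0-p$ on $E_{t-1}$. Use (11), Lemma 3(a) and Markov's inequality, and sum over $t\le T$. For the second bound, insert Theorem 1 and take $k=c(p_0-p)(p-\rho)^3\sqrt N$ with $c$ small. If this $k$ is less than $2$, the bound is trivial.

(b) Use Lemma 5 with $p=p_0$ and $k=2$. The exact flow started from $\pi_s$ is $\pi_s\bar Q_{s,t}/\pi_s(h_{s,t})$. Hölder's inequality gives

$$
\Lambda\ge\pi_s(h_{s,t})\ge\|h_{s,t}\|_2^3/\|h_{s,t}\|_4^2\ge F^{-3}\Lambda^{-2}.
$$

So this flow differs from $\nu_t$ on $\varphi$ by at most $(F\Lambda)^3e^{-(t-s)/\Lambda}$. For the reported filter either $s=0$ or $t-s\ge N$, so this bias is $O(N^{-1/2})$.

The acceptance rates of the restarted flow are $p_t\,\pi_s(h_{s,t})/\pi_s(h_{s,t-1})$. They are at least $p_*=p_0(F\Lambda)^{-3}$. Also, $\pi_s$ is a permitted initial law. At the level $p_*/2$, part (a) with $k=4$ and Theorem 2 bound the probability of an alarm within $2N$ steps by $O(1/N)$. Theorem 2 bounds the error on the other runs. ∎

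The scheme in (b) costs $O(N)$ particle moves per step. At most two filters run at once, and $N$ independent copies of the chain with kernels $K_t^0$ supply the initial samples. Some form of restart is needed for an unconditional bound: with a fixed bounded constraint set, the plain acceptance/rejection filter eventually loses all its particles.

## IV. Performance Limits

We now show that the threshold in Theorem 1 is sharp, and that beyond it the exponent in Theorem 2 has the right order for $B=0$.

**Theorem 3.** *For every $\varepsilon>0$ there are $c>0$ and $\tau_0$ such that the following holds whenever $\tau\ge\tau_0$ and $0<p\le\rho^{1+\varepsilon}$. There are a linear model in $\mathbb R^2$ with $B=0$, no observations and a fixed constraint set, a half-plane $S$, a time $t$, and a number*

$$
N\ge\exp\big(c\,\tau^2\log(1/p)\big),
$$

*such that, for both acceptance/rejection and PoDeT,*

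$$
\nu_t(S)\le0.1,\qquad \mathbb P\big(E_t\text{ and }\nu_t^N(S)=1\big)\ge0.9 .
$$

*In particular, $V_2(p)\ge0.8\sqrt N$.*

*Proof.* In this proof $C$ and $c$ may depend on $\varepsilon$. Write $p=\rho^\alpha$ with $\alpha\ge1+\varepsilon$, and set

$$
a=\sqrt{(1+\alpha)/2}-1,\qquad \theta=\rho^{(\alpha-1)/4}.
$$

Then $a^2\ge c\alpha$, $D\le3\alpha$ and $\log(1/\theta)\ge\varepsilon/(4\tau)$.

The drift is $(x,z)\mapsto(\rho x,0)$, so $z$ is a fresh standard normal variable at each step. We measure $x$ in units of $\sigma$. Its kernel is then $K(x,\cdot)=\mathcal N(\rho x,1-\rho^2)$, which is reversible for $\gamma$. Let $J^\pm=\{\pm x\ge a\}$, and take the constraint set

$$
I=\{x\le-a\}\cup\{x\ge a,\ z\le\Phi^{-1}(\theta)\}.
$$

Integrating out $z$ leaves a scalar model with potential $1_{J^-}+\theta1_{J^+}$. We take $S=J^+$. The posterior will move to $J^-$, while the particles never reach it.

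*Step 1: the right-hand component.* On $L^2(J^+,\gamma)$, the operator $1_{J^+}K1_{J^+}$ is compact, self-adjoint and positive semidefinite, and its kernel is positive. Its norm $\lambda$ is therefore a simple eigenvalue, with a positive eigenfunction $v$. Extend $v$ by zero and normalize it by $\gamma(v)=1$.

The function $v$ is a limit of multiples of $(1_{J^+}K)^n1_{J^+}$. Since marginals of log-concave functions are log-concave [24], $v$ is log-concave. A probability measure with a log-concave density relative to $\gamma$ is a $1$-Lipschitz image of $\gamma$ [25]. So $\mu=v\gamma$ is a permitted initial law for $x$. We start from it, with $z=0$.

Test the operator on $w=(x-a)^+$. The Hermite expansion of $w$ and Jensen's inequality give $\lambda\ge\rho^{\gamma(w'^2)/\gamma(w^2)}$. The exponent is $1/m_2$, where $m_i=\mathbb E[(X-a)^i\mid X>a]$ for $X\sim\gamma$. Gaussian integration by parts gives $m_2+am_1=1$. Hence $m_2\le1$ and $1\le(1+a)\sqrt{m_2}$. It follows that

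$$
\lambda\ge\rho^{(1+a)^2}=p/\theta^2. \tag{21}
$$

Let $h_n(x)=\lambda^{-n}\,\mathbb P_x(X_1,\dots,X_n\in J^+)$, where $(X_n)$ has kernel $K$. Then $\|1_{J^+}h_n\|_{L^2(\gamma)}\le1$. Put $j=j_8$. For $n\ge j$ we have $h_n\le\lambda^{-j}K^j(1_{J^+}h_{n-j})$. Lemma 2(a), applied to the stationary chain, gives

$$
\|h_n\|_{L^8(\gamma)}\le\lambda^{-j}\le e^{C\alpha}.
$$

For $n<j$ this bound is immediate. In the same way, $\|v\|_{L^4(\gamma)}\le\lambda^{-j}\|v\|_{L^2(\gamma)}$. Together with $\gamma(v)=1$ and Hölder's inequality, this gives $\|v\|_{L^2(\gamma)}\le\lambda^{-2j}$. So there is $L\le e^{C\alpha}$ such that, for all $s$ and $n$,

$$
\mu K^s(h_n^4)\le L,\qquad \mu(x^2h_n)\le L. \tag{22}
$$

*Step 2: the exact posterior.* The transition density satisfies

$$
K(x,-y)=K(x,y)\,e^{-2\rho\sigma^2xy},\qquad \tfrac23\tau\le2\rho\sigma^2\le\tau . \tag{23}
$$

Put $\kappa=e^{-2\tau a^2/3}$. By (23), $K(x,J^-)\le\kappa$ for $x\in J^+$. Let $U_t^\pm$ be the mass that $\pi_0Q_{0,t}$ gives to $J^\pm$.

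Consider the paths with $x_1,\dots,x_t\in J^-$, and reflect these $t$ points. By (23),

$$
U_t^-\ge\lambda^t\,\mathbb E_\mu\big[e^{-\tau X_0X_1}\mid X_1,\dots,X_t\in J^+\big].
$$

Under this conditioning, $X_0$ has law $h_t\mu$ and $X_1$ has law $h_{t-1}\mu$. So (22) and Jensen's inequality give $U_t^-\ge\lambda^te^{-\tau L}$.

The paths that never leave $J^+$ contribute $(\theta\lambda)^t$ to $U_t^+$. Every other path counted in $U_t^+$ has a last visit to $J^-$, at some time $s<t$. Reflecting $x_{s+1},\dots,x_t$ produces a path that ends in $J^-$ and has at least $1/\kappa$ times the weight. For fixed $s$, this map is injective and preserves volume. Hence $U_t^+\le(\theta\lambda)^t+t\kappa U_t^-$, and

$$
\nu_t(J^+)\le\theta^te^{\tau L}+t\kappa .
$$

Choose $t=\lceil4\tau(\tau L+3)/\varepsilon\rceil$. Then $t\le\tau^2e^{C\alpha}$, and the first term is at most $e^{-3}<0.05$.

*Step 3: an auxiliary filter.* Take $N=\lceil e^{\tau a^2/3}\rceil$. This has the required size, because $\tau^2\log(1/p)\le2\tau\alpha$.

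First run the filter with the component $\{x\le-a\}$ removed from $I$. In this auxiliary model, the exact acceptance rate is $\theta\lambda$ at every step, and $h_{i,r}=h_{r-i}$. Use (19) with $s=0$ and $\psi=1$, and put

$$
R=\frac1p\sum_{1\le i\le r\le t}|\Delta_i(h_{r-i})|.
$$

Lemma 3(a) and (22) give $\|R\|_{L^2}\le t^2e^{C\alpha}N^{-1/2}$.

Suppose that $R\le(1-\theta)/4$ and that $E_{r-1}$ holds, where $r\le t$. By (19), $|W_i-1|\le R\max_{l\le r}W_l$ for all $i\le r$. Therefore $|W_i-1|\le2R$. With (21), this gives

$$
p_r^N=\theta\lambda\,\frac{W_r}{W_{r-1}}\ge\theta\lambda(1-4R)\ge\theta^2\lambda\ge p .
$$

By induction, $E_t$ holds whenever $R\le(1-\theta)/4$. Since $1-\theta\ge c/\tau$, the auxiliary filter raises an alarm by time $t$ with probability at most $\tau t^2e^{C\alpha}N^{-1/2}$.

*Step 4: coupling.* Couple the actual and auxiliary filters one draw at a time. As long as their outputs agree, the common predictive law gives $J^-$ a mass of at most $\kappa$.

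For acceptance/rejection, each new weighted draw then differs with probability at most $\kappa$. For PoDeT, each new position differs with probability at most $\kappa/p$, unless the right-hand component has predictive mass below $p$. In that case the auxiliary filter raises an alarm. While the draws agree, so do the outputs, and the actual acceptance rates are at least the auxiliary ones.

So the event $\{E_t\text{ and }\nu_t^N(J^+)=1\}$ fails with probability at most

$$
\tau t^2e^{C\alpha}N^{-1/2}+Nt\kappa/p .
$$

Both terms, and also $t\kappa$, are at most $\tau^5e^{C\alpha-c\tau\alpha}$. This is below $0.05$ for all $\alpha\ge1+\varepsilon$ once $\tau$ is large. ∎

If $\eta\tau\ge1+\varepsilon$, Bernoulli's inequality gives $p\le\rho^{1+\varepsilon}$, and also $\tau\le\tau^2\log(1/p)$. For $B=0$ and large $\tau$, Theorems 2 and 3 then give $\log V_2(p)\asymp\tau^2\log(1/p)$. In particular, if the product $\eta\tau$ is held fixed and $\tau\to\infty$,

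$$
V_2(1-\eta)=\begin{cases}O(\tau^3),&\eta\tau<1,\\[2pt] e^{\Theta(\tau)},&\eta\tau>1.\end{cases}
$$

The example also explains the value of the threshold. Confining the state to a half-space through the origin costs about $1/\tau$ of the mass per step. Above this loss, the constraint can sustain two separate components that almost never communicate. Inequality (5) says that no pair of disjoint sets, in any dimension, costs less in total than two opposite half-spaces.

## V. Conclusion

For contractive dynamics with Gaussian noise, the weight that a constrained particle filter loses at each step controls its error at all times and in all dimensions. The worst-case error constant is polynomial in the memory $\tau$ when $\eta\tau$ stays below $1$ (Theorem 1). When $\eta\tau$ stays above $1$ it is exponential, and the order of the exponent is determined (Theorems 2 and 3). The condition can be checked while the filter runs.

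The threshold is a worst-case statement, and particular constraints may behave well beyond it. Since $\eta$ includes the weight lost to the likelihood, strongly informative observations fall under Theorem 2 rather than Theorem 1. The window $\eta\tau=1+o(1)$ and the best power of $p-\rho$ in Theorem 1 remain open.

## References

[1] N. Amor, N. C. Bouaynaya, R. Shterenberg, and S. Chebbi, "On the convergence of constrained particle filters," *IEEE Signal Processing Letters*, vol. 24, 2017.

[2] L. Lang, W. Chen, B. R. Bakshi, P. K. Goel, and S. Ungarala, "Bayesian estimation via sequential Monte Carlo sampling: Constrained dynamic systems," *Automatica*, vol. 43, 2007.

[3] O. Straka, J. Duník, and M. Šimandl, "Truncation nonlinear filters for state estimation with nonlinear inequality constraints," *Automatica*, vol. 48, 2012.

[4] P. Del Moral and A. Guionnet, "On the stability of interacting processes with applications to filtering and genetic algorithms," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 37, 2001.

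[5] F. Le Gland and N. Oudjane, "Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters," *Ann. Appl. Probab.*, vol. 14, 2004.

[6] R. van Handel, "Uniform time average consistency of Monte Carlo particle filters," *Stochastic Process. Appl.*, vol. 119, 2009.

[7] N. Whiteley, "Stability properties of some particle filters," *Ann. Appl. Probab.*, vol. 23, 2013.

[8] R. Douc, E. Moulines, and J. Olsson, "Long-term stability of sequential Monte Carlo methods under verifiable conditions," *Ann. Appl. Probab.*, vol. 24, 2014.

[9] M. Caffarel, P. Del Moral, and L. de Montella, "On the mathematical foundations of diffusion Monte Carlo," arXiv:2402.04642, 2024.

[10] P. Del Moral, M. Gerber, and A. Jasra, "A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models," arXiv:2612.36283, 2026.

[11] P. Del Moral and M. Gerber, "A perturbation theory for Feynman–Kac models and their particle interpretations," arXiv:2610.21587, 2026.

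[12] D. Crisan, A. López-Yela, and J. Míguez, "Stable approximation schemes for optimal filters," arXiv:1809.00301, 2018.

[13] U. Erdogan, G. J. Lord, and J. Míguez, "On a class of constrained Bayesian filters and their numerical implementation in high-dimensional state-space Markov models," arXiv:2512.11012, 2025.

[14] A. Eberle and C. Marinelli, "Quantitative approximations of evolving probability measures and sequential Markov chain Monte Carlo methods," *Probab. Theory Related Fields*, vol. 155, 2013.

[15] N. Schweizer, "Non-asymptotic error bounds for sequential MCMC and stability of Feynman–Kac propagators," arXiv:1204.2382, 2012.

[16] S. Friedland and W. K. Hayman, "Eigenvalue inequalities for the Dirichlet problem on spheres and the growth of subharmonic functions," *Comment. Math. Helv.*, vol. 51, 1976.

[17] L. Caffarelli and S. Salsa, *A Geometric Approach to Free Boundary Problems*. American Mathematical Society, 2005.

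[18] T. Beck and D. Jerison, "The Friedland–Hayman inequality and Caffarelli's contraction theorem," arXiv:2102.00571, 2021.

[19] X.-L. Hu, T. B. Schön, and L. Ljung, "A basic convergence result for particle filtering," *IEEE Transactions on Signal Processing*, vol. 56, 2008.

[20] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.

[21] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, vol. 30, 1975.

[22] Y. Chen, S. Chewi, A. Salim, and A. Wibisono, "Improved analysis for a proximal algorithm for sampling," in *Conference on Learning Theory*, 2022.

[23] M. Hino, "Exponential decay of positivity preserving semigroups on $L^p$," *Osaka J. Math.*, vol. 37, 2000.

[24] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[25] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, vol. 214, 2000.
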